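# Submodular $k$-Partition for Fixed $k$ in Logarithmically Many Rounds and Quasi-Polynomial Work

Claude

*Autonomous unpublished manuscript*

**Abstract** Karger and Stein showed that, for fixed $k$, a minimum $k$-way cut of a graph can be found in $\mathcal{RNC}$ by contraction, with no maximum flow computation. This paper carries the contraction approach over to arbitrary submodular functions. For every fixed $k$, we give a deterministic algorithm that partitions an $n$-element set into $k$ nonempty parts so as to minimize the sum of a submodular function over the parts. It uses $O(\log n)$ rounds of evaluation queries and $n^{O(\log n)}$ queries in total. The function need not be symmetric, monotone or bounded. By contrast, minimizing a submodular function with this many queries is known to require $n^{\Omega(1)}$ rounds. To our knowledge, no subexponential algorithm for $k\ge 6$ has been published, even a sequential one.

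For explicit hypergraphs, a randomized version of the method has polynomial work, provided that each hyperedge's charges for successive additional parts are within a constant factor of one another. In particular, for fixed $k$, the connectivity and external degree objectives of hypergraph partitioning can be minimized in $\mathcal{RNC}$, with arbitrary nonnegative weights and hyperedge sizes.

## 1 Introduction

### 1.1 The Problem

A real function $f$ on the subsets of an $n$-element set $V$ is *submodular* if $f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)$ for all $X$ and $Y$. A *$k$-partition* divides $V$ into nonempty parts $V_1,\dots,V_k$, and its *value* is $\sum_j f(V_j)$. The *submodular $k$-partition problem* asks for a $k$-partition of least value.

Throughout, $k$ is a constant with $2\le k\le n$, and hidden constants may depend on it. Adding a constant to $f$ does not change the problem, so we assume $f(\emptyset)=0$. The function is given by an evaluation oracle. A *round* is a batch of queries that are all chosen before any of them is answered.

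No element is assigned to a part in advance. If one prescribed element must lie in each part, the problem is $\mathcal{NP}$-hard already for graphs and $k=3$ [DJP+94].

### 1.2 Applications

When $f$ is the cut function of a graph, we obtain the minimum $k$-way cut problem. The three standard objectives of hypergraph partitioning are also special cases. Suppose that hyperedge $e$ has weight $w_e\ge0$ and meets $\lambda_e$ parts.

- The *connectivity* objective is $\sum_e w_e(\lambda_e-1)$. Up to an additive constant, it arises when $f(X)$ is the weight of the hyperedges meeting $X$.
- The *external degree* objective is $\sum_{e:\lambda_e>1}w_e\lambda_e$. It arises when $f$ is the hypergraph's cut function.
- The *$k$-cut* objective is $\sum_{e:\lambda_e>1}w_e$. Mark one vertex of each hyperedge, and let $f(X)$ be the weight of the hyperedges that leave $X$ and whose mark is in $X$.

When $f$ is the joint entropy of a set of random variables, the problem asks for the $k$ groups of variables that are closest to being independent.

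### 1.3 History

Figure 1 compares earlier results with ours.

| problem, for fixed $k$ | previous | this paper |
|---|---|---|
| graph $k$-way cut | $\mathcal{RNC}$ [KS96], $\mathcal{NC}$ [KM97] | |
| hypergraph $k$-cut | polynomial time [CXY21, CC22] | quasi-$\mathcal{NC}$ |
| connectivity, external degree | polynomial time for $k\le5$ [LSX26] | $\mathcal{RNC}$ for every $k$ |
| any submodular function | polynomial time for $k\le5$ [LSX26] | $O(\log n)$ rounds and $n^{O(\log n)}$ queries for every $k$ |

Figure 1: Bounds for $k$-partition problems

#### 1.3.1 Approaches based on minimization

Goldschmidt and Hochbaum [GH94] solved the graph problem with polynomially many $s$-$t$ minimum cut computations. Zhao, Nagamochi and Ibaraki [ZNI05] studied approximations for the submodular problem. Exact polynomial-time algorithms have come one value of $k$ at a time:

- Queyranne [Que98] solved $k=2$.
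- Okumoto, Fukunaga and Nagamochi [OFN12] solved $k=3$.
- Hirayama, Liu, Makino, Shi and Xu [HLM+23] solved $k=4$.
- Liu, Shi and Xu [LSX26] solved $k=5$.

The algorithms for $k\ge3$ use general submodular minimization as a subroutine. Chandrasekaran and Chekuri used terminal cuts to handle every fixed $k$ for hypergraph $k$-cut [CC22], and for the different problem of minimizing the *largest* part value of a symmetric function [CC21].

#### 1.3.2 Approaches based on contraction

Karger and Stein [KS96] compare the optimum with the partition that splits off $k-1$ random vertices. They deduce that a random edge is unlikely to be cut, and contract it. Nonuniform versions of this rule find minimum cuts and $k$-cuts in hypergraphs [GKP17, CXY21, FPZ19]. Chandrasekaran, Chekuri and Zhu [CCZ26] unify several such rules through polymatroids on the edge set. All of these algorithms need edges to sample, and a submodular function on $V$ does not supply any.

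#### 1.3.3 Parallel algorithms

Contraction placed graph $k$-way cuts in $\mathcal{RNC}$ [KS96] and then in $\mathcal{NC}$ [KM97]. Submodular minimization, in contrast, is provably sequential. With polynomially many queries it needs $\Omega(n/\log n)$ rounds [CGJS22]. It still needs $n^{\Omega(1)}$ rounds with $2^{n^{1-\delta}}$ queries, for any fixed $\delta>0$ [CCK21]. A fast parallel algorithm for $k$-partition must therefore do without this subroutine.

### 1.4 Our Contribution

**Theorem 1.1** *For every fixed $k$, a deterministic algorithm finds a minimum $k$-partition of any submodular function with $n^{O(\log n)}$ queries in $O(\log n)$ rounds. It runs in $O(\log^2 n)$ time on $n^{O(\log n)}$ processors, counting each query and arithmetic operation as one step.*

Thus, if $f$ can be evaluated in $\mathcal{NC}$, the problem is in quasi-$\mathcal{NC}$, which allows polylogarithmic time and quasi-polynomially many processors. The work in Theorem 1.1 is not polynomial. We obtain polynomial work for a class of hypergraph objectives.

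**Theorem 1.2** *Fix $k$ and $C\ge1$. Suppose each hyperedge $e$ of an explicit hypergraph has a rational weight $w_e\ge0$ and rational costs $c_e(1),\dots,c_e(k)$ satisfying*
$$w_e\le c_e(j+1)-c_e(j)\le Cw_e\qquad(1\le j<k).$$
*Then a $k$-partition minimizing $\sum_e c_e(\lambda_e)$ can be found with high probability in $\mathcal{RNC}$.*

The connectivity objective has $C=1$, and the external degree objective has $C=2$. The $k$-cut objective is covered only by Theorem 1.1. The constants in the exponents of both theorems are very large, and we have not tried to reduce them.

Our algorithm makes progress in two ways: it merges elements that belong to the same part, or it learns that many elements do not belong to some particular part. We do not need to know which step is correct. It suffices to list polynomially many candidates, one of which is correct and removes a constant fraction of some remaining uncertainty.

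### 1.5 Related Work

Several ingredients come from elsewhere. The comparison with $k-1$ singletons is that of [KS96]. Lemma 3.2 combines it with the spanning tree bound on total correlation that underlies the work of Chow and Liu [CL68]. Accounting for a cut along an ordering of the elements is in the spirit of [Que98]. Lemma 4.1 is an elementary form of the container method [KW82, BMS15, ST15]. Contraction with pairwise independent choices appears in [KM97]. The random conditioning in Lemma 5.3 follows the idea of pinning, or correlation rounding [Mon08, RT12]. We prove every form of these tools that we use.

### 1.6 Presentation Overview

Section 2 describes the algorithm. Section 3 shows that the sides of certain cuts of an optimal partition interact weakly. Section 4 shows that many single elements interact with the rest about as strongly as those whole sides do. Section 5 turns these two facts into progress, and Section 6 completes the proof of Theorem 1.1. Section 7 treats hypergraphs.

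## 2 The Labeled Contraction Algorithm

A *state* is a division of the ground set into *metavertices*, together with a set of labels $\Lambda(v)\subseteq\{1,\dots,k\}$ for each metavertex $v$. The state is *valid* if there is an optimal partition $(V_1,\dots,V_k)$ in which each metavertex $v$ lies inside a part $V_j$ with $j\in\Lambda(v)$. Initially every element is its own metavertex and carries every label. When metavertices are merged, their label sets are intersected. We regard $f$ as a submodular function on sets of metavertices.

For distinct labels $a$ and $b$, the *population* $N_{ab}$ is the set of metavertices carrying both. The *label graph* has an edge $ab$ whenever $N_{ab}$ is nonempty. Each label set is a clique in this graph. Hence the connected components of the label graph divide the metavertices into *regions*. In a valid state, the region of a component $K$ is exactly $\bigcup_{j\in K}V_j$.

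A state is *finished* if all populations are empty. A valid finished state describes an optimal partition.

A *move* changes one state into another, and none of our moves enlarges a population. A move is *successful* if the new state is valid and some nonempty population shrinks by at least a $\beta$ fraction. Here $\beta>0$ is a small constant. The procedure in Figure 2 also uses a large constant $n_0$.

```
Procedure Branch(state)

if some nonempty population has fewer than n0 members
    return all states obtained by giving each of its members one label
else
    choose a region with at least two labels, and order its metavertices
    query f on every subset of the region that differs from a prefix
        of this order in at most n0 metavertices
    return the results of all
        singleton moves (Section 3.3), test moves (Section 4.1),
        contraction moves (Section 5.1) and overlap moves (Section 5.2)
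```

Figure 2: One level of the Labeled Contraction Algorithm

The algorithm applies `Branch` to all unfinished states in parallel, for $O(\log n)$ levels. It outputs the best $k$-partition described by a finished state.

**Theorem 2.1** *There are constants $n_0$ and $\beta$ such that, in every valid unfinished state, one of the moves made by* `Branch` *is successful.*

The proof occupies Sections 3 to 5. If some nonempty population is small, giving its members their true labels is successful. We therefore assume that every nonempty population has at least $n_0$ members.

Fix an optimal partition witnessing validity. Its restriction to the chosen region is optimal for that region, so we may ignore the other regions. Through Section 5, $V$ denotes the set of metavertices in this region and $k$ the number of its labels. The label graph is then connected. We use the constants
$$\kappa=10^{-6}k^{-3},\qquad L=40k/\kappa,\qquad J=20kL^2,\qquad \alpha=(8k^2)^{-k},\qquad \eta=\frac{\alpha}{300k}.$$
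We then take $n_0$ sufficiently large and $\beta$ sufficiently small for every possible number of labels.

## 3 Cuts with Small Interaction

### 3.1 Interaction

We write $X+v$ and $X-v$ for adding and removing an element. Define
$$f(X\mid A)=f(X\cup A)-f(A),\qquad I(X;Y\mid A)=f(X\mid A)-f(X\mid A\cup Y),$$
omitting $A$ when it is empty. The *interaction* $I$ is symmetric in $X$ and $Y$ and obeys the chain rule
$$I(X;Y\cup Y'\mid A)=I(X;Y\mid A)+I(X;Y'\mid A\cup Y).$$
For disjoint $X$ and $Y$ and arbitrary $A$, submodularity makes $I(X;Y\mid A)$ nonnegative. By the chain rule, it is also monotone in each of $X$ and $Y$ while they remain disjoint.

**Lemma 3.1** *Let $(R,\bar R)$ divide the ground set into two sides, and let $\mathrm{opp}(u)$ be the side not containing $u$. For any set $X$ and any sequence $u_1,\dots,u_t$, put $X_s=X\cup\{u_1,\dots,u_{s-1}\}$. Then*
$$\sum_{s=1}^t I(u_s;\mathrm{opp}(u_s)\mid X_s)\le I(R;\bar R\mid X).$$
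*Moreover, $I(R;\bar R\mid X)$ does not increase when $X$ grows.*

**Proof:** By the chain rule, the $s$th term equals $I(R;\bar R\mid X_s)-I(R;\bar R\mid X_{s+1})$. The terms are nonnegative and the sum telescopes. □

### 3.2 A Tree of Labels

Each nonempty population $N_{ab}$ has at least a $1/k$ fraction of its members in some part $V_c$. Draw arcs from $c$ to $a$ and from $c$ to $b$, omitting any loop, and associate them with $N_{ab}$. These arcs connect $a$ to $b$. Since the label graph is connected, we can choose $k-1$ of all the arcs that form a tree when directions are ignored.

Let the $i$th arc go from $b_i$ to $a_i$, let $N_i$ be its population, and put $H_i=N_i\cap V_{b_i}$. Then $|H_i|\ge|N_i|/k$. A member of $N_i$ leaves that population if it loses label $a_i$ or is left with a single label. An oriented tree is acyclic, so we can number the arcs so that all arcs leaving $a_i$ precede arc $i$.

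The tree is used only in the analysis.

### 3.3 Terminals

Consider a tuple of *terminals* $z_i,z_i'\in N_i$ for $1\le i<k$. Let $Z=\{z_1,\dots,z_{k-1}\}$ and $Z'=\{z_1',\dots,z_{k-1}'\}$. Put $U_i=V_{a_i}\setminus\{z_1,\dots,z_{i-1}\}$, and define the *slack* of $v\in H_i$ by
$$\sigma_i(v)=f(v\mid U_i)-f(v\mid V_{b_i}-v).$$
Let $\epsilon_i$ be a median of $\sigma_i$ on $H_i$, so that at least half of $H_i$ has slack at most $\epsilon_i$ and at least half has slack at least $\epsilon_i$. Let $\epsilon=\max_i\epsilon_i$.

The tuple is *admissible* if its entries are distinct and, for every $i$,
$$z_i,z_i'\in H_i,\qquad \sigma_i(z_i)\le\epsilon_i,\qquad I(z_i;U_i)\le I(z_i';U_i).$$

Suppose the terminals are drawn independently and uniformly from their populations. Given the earlier terminals, $z_i$ and $z_i'$ both lie in $H_i$ and have slack at most $\epsilon_i$ with probability at least $1/(4k^2)$. By symmetry, the last condition then holds with probability at least $1/2$. Two terminals coincide with probability at most $2k^2/n_0$. Hence at least an $\alpha$ fraction of the tuples are admissible.

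For an admissible tuple, put $W_j=V_j\setminus Z$. Our numbering of the arcs gives $U_i=W_{a_i}$. Deleting arc $i$ splits the tree in two. Let $R_i$ be the union of the sets $W_j$ on the side of $b_i$, and let $\bar R_i$ be the union of the others.

A *singleton move* gives distinct labels to any $k-1$ metavertices, and gives the remaining label to all the others. Let $\mathrm{val}(Z)$ be the value of the partition obtained in this way from $Z$, and let $\mathrm{OPT}$ be the optimal value.

**Lemma 3.2** *For every admissible tuple and every arc $i$,*
$$I(R_i;\bar R_i\mid z_i')+\bigl(\mathrm{val}(Z)-\mathrm{OPT}\bigr)\le(k-1)\epsilon .$$

**Proof:** Submodularity gives
$$\mathrm{OPT}\ge\sum_{j=1}^k f(W_j)+\sum_{j<k}f(z_j\mid V_{b_j}-z_j).$$
Admissibility gives
$$f(z_j)-f(z_j\mid V_{b_j}-z_j)=I(z_j;U_j)+\sigma_j(z_j)\le I(z_j';U_j)+\epsilon .$$
Since $\mathrm{val}(Z)=\sum_{j<k}f(z_j)+f(V\setminus Z)$, it follows that
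$$\mathrm{val}(Z)-\mathrm{OPT}\le(k-1)\epsilon+\sum_{j<k}I(z_j';U_j)-\Bigl(\sum_{j=1}^k f(W_j)-f(V\setminus Z)\Bigr).\tag{1}$$

To bound the last term, unite the sets $W_j$ along the arcs of the tree one at a time, leaving arc $i$ until the end. Uniting $X$ and $Y$ lowers the sum of the values by $I(X;Y)$. At arc $j$, one of the two sets contains $z_j'$ and the other contains $U_j$. The decrease is therefore at least $I(z_j';U_j)$. At the last arc it is
$$I(R_i;\bar R_i)=I(z_i';\bar R_i)+I(R_i;\bar R_i\mid z_i')\ge I(z_i';U_i)+I(R_i;\bar R_i\mid z_i').$$
Substituting these bounds in (1) proves the lemma. □

Both terms on the left of Lemma 3.2 are nonnegative. So if some admissible tuple has $\epsilon\le0$, a singleton move is successful.

## 4 Elements with Large Interaction

On some arc, half of $H_i$ has slack at least $\epsilon$. However, slack is defined through the unknown optimal parts. In this section we show that either it can be bounded using sets that we query, or we can discard labels at once.

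### 4.1 Test Moves

**Lemma 4.1** *Let $\mathcal S$ contain at least an $\eta$ fraction of $Y_1\times\dots\times Y_m$. Suppose that no tuple of $\mathcal S$ has all its entries in a set $O$. Then there are $j<m$, entries $x_1,\dots,x_j$ and a number $t$ such that*
$$X=\{x\in Y_{j+1}:\text{at least $t$ tuples of $\mathcal S$ begin with }x_1,\dots,x_j,x\}$$
*is disjoint from $O$ and has size at least $\eta|Y_{j+1}|/(2m)$.*

**Proof:** The *density* of a prefix is the fraction of its completions that lie in $\mathcal S$. Put $\eta_j=\eta-j\eta/(2m)$. Choose a longest prefix $x_1,\dots,x_j$ with all entries in $O$ and density at least $\eta_j$. The empty prefix qualifies, and $j<m$ by hypothesis.

Let $X$ be the set of next entries that give density at least $\eta_{j+1}$. By maximality, $X$ misses $O$. Averaging over the next entry gives $\eta_j\le |X|/|Y_{j+1}|+\eta_{j+1}$, which is the size bound. □

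We identify a tuple with its set of entries when it occurs as an argument of a set function. A *test move* is specified as follows.

1. Choose a metavertex $v$ and a list of $m\le2J+k$ populations.
2. Let $\mathcal S$ consist of the tuples $T$ in their product at which $f(v\mid T)$ is below a chosen threshold. Alternatively, let it consist of those at which $f(v\mid V\setminus(T+v))$ is above a chosen threshold.
3. Form any set $X$ of the kind displayed in Lemma 4.1.
4. Either remove one label from $X$, exempting at most $k$ chosen members, or give all members of $X$ the same single label.

For a tuple of terminals and an arc $i$, call a pair $(v,S)\in H_i\times N_i^{2J}$ *spoiled* if $v$ is a terminal, or $v$ occurs in $S$, or one of the following inequalities holds:
$$f(v\mid S+z_i')<f(v\mid V_{a_i}\setminus Z),\tag{2}$$
$$f\bigl(v\mid V\setminus(Z\cup S\cup\{v\})\bigr)>f(v\mid V_{b_i}-v).\tag{3}$$

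**Lemma 4.2** *If no test move is successful, there is an admissible tuple for which, on every arc, at most $1/100$ of the pairs are spoiled.*

**Proof:** Fix $i$ and $v\in H_i$, and draw the terminals and $S$ uniformly.

Suppose that, for some fixed $Z$, inequality (2) holds for at least an $\eta$ fraction of the tuples $(z_i',S)$. By submodularity, no such tuple lies inside $O=V_{a_i}\setminus Z$. Lemma 4.1 yields a set $X$ that misses $O$ and is a constant fraction of $N_i$. Removing label $a_i$ from $X\setminus Z$ would be a successful test move. Hence (2) has probability less than $\eta$.

Suppose that (3) holds for at least an $\eta$ fraction of the tuples $(z_1,\dots,z_{k-1},S)$. No such tuple lies inside $O=V\setminus V_{b_i}$, because the conditioning set on the left would then contain $V_{b_i}-v$. Lemma 4.1 yields a constant fraction of some population that lies inside $V_{b_i}$. Giving it the single label $b_i$ would be successful. Hence (3) also has probability less than $\eta$.

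Finally, $v$ is a terminal or occurs in $S$ with probability at most $(2k+2J)/n_0\le\eta$. The spoiled fractions, summed over the arcs, therefore have expectation at most $3k\eta$. Some admissible tuple has sum at most $3k\eta/\alpha=1/100$. □

### 4.2 Forward and Backward Views

Since $f$ need not be symmetric, we must consider both adding and deleting elements. Distinct terminals and an index $i$ determine two *views*. Each consists of an ordered ground set $E$, a submodular function $g$ on $E$, and an initial segment $F$ of $E$.

- In the *forward view*, $E=V\setminus Z$, $g(X)=f(X+z_i')$ and $F=Z'$. After $F$, the elements appear in the order chosen by `Branch`.
- In the *backward view*, $E=V\setminus(Z\cup Z')$, $g(X)=f(V\setminus(Z\cup X))$ and $F=\emptyset$. The order of `Branch` is reversed.

In either view, $P_v$ denotes the set of predecessors of $v$, and $N$ denotes $N_i$ with the terminals removed. We write $I_g$ for interaction with respect to $g$, and restrict the sets $R_j$ and $\bar R_j$ to $E$.

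**Lemma 4.3** *Suppose no singleton or test move is successful. Then there are an arc $i$, a view, a number $\epsilon>0$ and a set $G\subseteq N\cap R_i$ with $|G|\ge|N|/(5k)$ such that:*

*(a) $I_g(R_i;\bar R_i)\le k\epsilon$;*

*(b) $I_g(R_j;\bar R_j\mid F)\le k\epsilon$ for every arc $j$;*

*(c) for every $m\le2J$, at least $9/10$ of the pairs $(v,S)\in G\times N^m$ satisfy $v\notin S$ and $g(v\mid S)-g(v\mid P_v)\ge\epsilon/2$.*

**Proof:** Take the tuple given by Lemma 4.2, and an arc $i$ with $\epsilon_i=\epsilon$. Since no singleton move is successful, $\epsilon>0$.

In the forward view, $I_g(R_i;\bar R_i)=I(R_i;\bar R_i\mid z_i')$. In both views, expanding the definitions gives $I_g(R_j;\bar R_j\mid F)=I(R_j;\bar R_j\mid Z')$. Thus (a) and (b) hold in both views by Lemmas 3.1 and 3.2.

For a nonterminal $v$, let $y_v$ be the value of $g(v\mid P_v)$ in the forward view. Its value in the backward view is $-y_v$. If $\sigma_i(v)\ge\epsilon$, then
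$$f(v\mid U_i)-y_v\ge\epsilon/2\qquad\text{or}\qquad y_v-f(v\mid V_{b_i}-v)\ge\epsilon/2 .$$
One of these alternatives holds on a set $G$ of at least $|H_i|/5$ nonterminals of $H_i$. We take the forward view for the first alternative and the backward view for the second.

Let $(v,S)\in G\times N^{2J}$ be unspoiled. In the forward view, the failure of (2) gives $g(v\mid S)\ge f(v\mid U_i)$. In the backward view, the failure of (3) gives $g(v\mid S)\ge-f(v\mid V_{b_i}-v)$. Either way, the inequality in (c) holds.

For large $n_0$, the set $G\times N^{2J}$ is at least a tenth of $H_i\times N_i^{2J}$. So at most a tenth of its pairs are spoiled, which proves (c) for $m=2J$. Taking prefixes of $S$ and using submodularity proves it for smaller $m$. □

## 5 Contracting or Excluding

Fix a view as in Lemma 4.3, and write $R=R_i$ and $\bar R=\bar R_i$. We now build a substitute for the edge weights of a graph. For $X\subseteq E$, define a nonnegative matrix with rows $u\in E$ and columns $v\in N$ by
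$$M_X(u,v)=I_g(u;v\mid X\cup P_u)\quad(u\ne v),\qquad M_X(v,v)=0 .$$
An entry vanishes unless $u$ precedes $v$. For $v\notin X$, the column sum telescopes:
$$\sum_u M_X(u,v)=g(v\mid X)-g(v\mid X\cup P_v)\ge g(v\mid X)-g(v\mid P_v).\tag{4}$$

Let $\tau_X(u)$ be the $\lceil\kappa|N|\rceil$th largest entry of row $u$, and put
$$D_X(u,v)=\max\{0,\,M_X(u,v)-\tau_X(u)\}.$$
Each row of $D_X$ has at most $\kappa|N|$ positive entries. Call a column of $D_X$ *heavy* if its sum is at least $\epsilon/4$.

If many columns are heavy, we will contract. Otherwise much of the weight of $M_X$ is shared by many columns, and we will use this sharing to discard labels.

### 5.1 Contraction Moves

A *contraction move* is specified by a view, its population, a set $X\subseteq N$ with $|X|\le L+2J$, and two residues $r,s$ modulo a prime $p$. We fix $p$ between $64k^2n$ and $128k^2n$. The move proceeds as follows.

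1. Among the columns of $D_X$ that vanish on the rows of $F$, keep the $h=\lceil|N|/(100k)\rceil$ with the largest sums. Let $\delta$ be the least of these sums. Abandon the move if there are too few such columns or $\delta=0$.
2. In each kept column, choose integers $0\le d(u,v)\le 2nD_X(u,v)/\delta$ with sum exactly $n$. This is possible because rounding down loses at most $n$ in a column.
3. Number the rows by distinct integers in $\{1,\dots,n\}$, and put $\theta_u=(ru+s)\bmod p$. The pair $(u,v)$ *fires* if $\theta_u<d(u,v)$.
4. Merge $u$ with $v$ for every pair that fires.

**Lemma 5.1** *If $D_X$ has at least $|N|/(50k)$ heavy columns for some $X\subseteq N$ with $|X|\le L+2J$, then a contraction move is successful.*

**Proof:** At most $k\kappa|N|\le|N|/(100k)$ columns have a positive entry in a row of $F$. Hence $h$ heavy columns remain, and $\delta\ge\epsilon/4$.

Any two different parts are separated by one of the cuts $(R_j,\bar R_j)$. Apply Lemma 3.1 to each of these cuts, starting from $X\cup F$, and use Lemma 4.3(b). This gives
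$$\sum_{u\notin F}\ \max\{D_X(u,v):\ v\text{ is in a different part from }u\}\le k^2\epsilon\le4k^2\delta ,$$
where an empty maximum is zero.

Choose $r$ and $s$ uniformly, so that the $\theta_u$ are uniform and pairwise independent. By the last bound, some pair from different parts fires with probability at most $8k^2n/p\le1/8$.

Put $q=n/p$, and let $Y$ be the number of pairs that fire. Then $\mathbb E Y=qh$. Each row contributes at most $\kappa|N|$ to $Y$, so $\mathrm{Var}\,Y\le\kappa|N|qh$. Chebyshev's inequality gives
$$\Pr[Y<qh/2]\le\frac{4\kappa|N|}{qh}\le51200\,\kappa k^3<\frac18 .$$
Let $Y'$ count the unordered pairs of firings that share a column. Then $\mathbb EY'\le hq^2/2$, so $\Pr[Y'>qh/4]\le2q<1/8$.

Thus, for some $r$ and $s$, every merge stays within a part and at least $Y-Y'\ge qh/4$ columns contain a firing. Each such column is a member of $N_i$ that is merged with an earlier element. A merged metavertex can belong to $N_i$ only if its first element did. So $N_i$ loses at least $qh/4$ members, which is a constant fraction. □

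### 5.2 Overlap Moves

In this subsection $S$ is a random sequence. Its length $m$ is uniform in $\{J,\dots,2J-1\}$, and its entries are independent and uniform in $N$. There are only polynomially many such sequences, so expectations over $S$ can be computed exactly.

We first condition on a few elements of $\bar R$, so that *every* column in $\bar R$ puts little weight on the rows in $R$.

**Lemma 5.2** *There is a set $A\subseteq N\cap\bar R$ with $|A|\le L$ such that every $x\in N\cap\bar R$ satisfies*
$$\mathbb E_S\sum_{u\in R}M_{A\cup S}(u,x)\le k\epsilon/L .$$

**Proof:** Start with $A=\emptyset$, and add a violating element as long as there is one. By the chain rule, the left sides of the inequalities violated so far add up to
$$\mathbb E_S\sum_{u\in R}I_g(u;A\mid S\cup P_u).$$
This is at most $k\epsilon$ by Lemmas 3.1 and 4.3(a). Hence at most $L$ elements are added. □

Fix this set $A$. The random conditioning gives a similar guarantee in the other direction, for an *average* column of $G$. Define
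$$\ell(v,S)=I_g(A;v\mid S)+\sum_{u\in\bar R}M_{A\cup S}(u,v).$$

**Lemma 5.3** *If $v$ is uniform in $G$ and independent of $S$, then $\mathbb E\,\ell(v,S)\le k\epsilon/L$.*

**Proof:** Put
$$\Gamma(S)=I_g(A;S\cap R\mid S\cap\bar R)+\sum_{u\in\bar R}I_g\bigl(u;S\cap R\mid(S\cap\bar R)\cup A\cup P_u\bigr).$$
Apply Lemma 3.1, starting from $S\cap\bar R$, to the sequence that lists $A$ and then all of $E$. It gives $0\le\Gamma(S)\le k\epsilon$. For $v\in R$, the chain rule gives $\ell(v,S)=\Gamma(S+v)-\Gamma(S)$.

Let $S_m$ be uniform in $N^m$, and put $\rho=|G|/|N|\ge1/(5k)$. Let $\hat\rho$ be the fraction of the entries of $S_{m+1}$ that lie in $G$. The function $\Gamma$ does not depend on the order of the entries, and $\hat\rho$ has mean $\rho$ and variance at most $\rho/J$. Therefore
$$\mathbb E\,\Gamma(S_m+v)=\mathbb E\bigl[\Gamma(S_{m+1})\,\hat\rho/\rho\bigr]\le\mathbb E\,\Gamma(S_{m+1})+\frac{k\epsilon}{\sqrt{\rho J}} .$$
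Subtract $\mathbb E\,\Gamma(S_m)$ and average over $m$. The differences telescope, leaving
$$\mathbb E\,\ell(v,S)\le k\epsilon\Bigl(\frac1J+\sqrt{\frac{5k}{J}}\Bigr)\le\frac{k\epsilon}{L}.\qquad\square$$

An *overlap move* is specified by a view, its population, a set $A\subseteq N$ with $|A|\le L$, a pivot $v\in N$, a threshold and a label. For each $x\in N$ it computes
$$o(x)=\mathbb E_S\sum_u\min\{M_{A\cup S}(u,v),\ M_{A\cup S}(u,x),\ \tau_{A\cup S}(u)\}.$$
It removes the label from every $x$ whose overlap $o(x)$ is at least the threshold.

**Lemma 5.4** *If the hypothesis of Lemma 5.1 fails, then an overlap move is successful.*

**Proof:** Use the set $A$ from Lemma 5.2, and put
$$t(v,S)=\sum_u\min\{M_{A\cup S}(u,v),\ \tau_{A\cup S}(u)\}.$$
This is the sum of column $v$ in $M_{A\cup S}$ minus its sum in $D_{A\cup S}$.

Draw $v$ uniformly from $G$. For each $S$, fewer than $|N|/(50k)\le|G|/10$ columns of $D_{A\cup S}$ are heavy. So with probability at least $4/5$, column $v$ is not heavy and $(v,S)$ satisfies Lemma 4.3(c). In that event, (4) and the identity $g(v\mid A\cup S)=g(v\mid S)-I_g(A;v\mid S)$ give $t(v,S)\ge\epsilon/4-\ell(v,S)$. Since $t$ and $\ell$ are always nonnegative, $\mathbb E\,t\ge\epsilon/5-\mathbb E\,\ell$.

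Recall that $k\epsilon/L=\kappa\epsilon/40$. Lemma 5.3 now gives
$$\mathbb E\bigl[\kappa t/2-\ell\bigr]\ge\kappa\epsilon/10-2\,\mathbb E\,\ell\ge\kappa\epsilon/20>k\epsilon/L .$$
Hence there is a pivot $v\in G$ whose averages $\bar t=\mathbb E_S\,t(v,S)$ and $\bar\ell=\mathbb E_S\,\ell(v,S)$ satisfy
$$\kappa\bar t/2>\bar\ell+k\epsilon/L.\tag{5}$$

We use this pivot and the threshold $\kappa\bar t/2$. Each row has at least $\kappa|N|$ entries that reach its value of $\tau$, so $\sum_x o(x)\ge\kappa|N|\bar t$. Also $o(x)\le\bar t$ for every $x$. It follows that at least $\kappa|N|/2$ elements reach the threshold.

None of them lies in $\bar R$. Indeed, for $x\in\bar R$, bound the terms of $o(x)$ with $u\in\bar R$ by column $v$, and those with $u\in R$ by column $x$. This gives $o(x)\le\bar\ell+k\epsilon/L$, which is below the threshold by (5). Since $N\cap V_{a_i}\subseteq\bar R$, removing label $a_i$ from the elements that reach the threshold is successful. □

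Lemmas 4.3, 5.1 and 5.4 together prove Theorem 2.1.

## 6 A Parallel Implementation

**Proof of Theorem 1.1:** Every value of $f$ used by a move is taken on a set that differs from a prefix of the chosen order in constantly many metavertices. Here the empty set and the whole region count as prefixes. For large $n_0$, the single round of queries in `Branch` therefore supplies all of these values.

A move is specified by constantly many metavertices, labels, residues and thresholds. A threshold matters only through its position among polynomially many computed numbers. Hence a state has $n^{O(1)}$ moves, and they can be listed without knowing the optimum. Each move needs only sums, comparisons, multiplications by polynomially bounded integers, sorting and connected components. It can be carried out in $O(\log n)$ time with polynomially many processors.

By Theorem 2.1, there is a sequence of successful moves from the initial state that continues until a finished state is reached. A population can lose a $\beta$ fraction of its members at most $1+\beta^{-1}\ln n$ times. So this sequence has length at most $k^2(1+\beta^{-1}\ln n)$, and it ends at an optimal partition.

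We explore all sequences of moves up to this length, one level at a time. This takes $O(\log n)$ rounds and visits $n^{O(\log n)}$ states. A final round evaluates the finished states that describe $k$-partitions, and we return the best. □

## 7 Hypergraphs

The work above is quasi-polynomial because a successful move is only one among polynomially many. For the objectives of Theorem 1.2, we give a random move that is successful with constant probability. In this section, constants may depend on both $k$ and $C$.

We use the states of Section 2, now considering all regions together. Hyperedges of weight zero have constant cost and are discarded. If a nonempty population has fewer than $n_0$ members, we give them random labels, which succeeds with constant probability. So we assume that every nonempty population is large.

### 7.1 Good and Bad Hyperedges

Choose a spanning tree in each component of the label graph. Let the edges of this forest be $a_ib_i$, with populations $N_i=N_{a_ib_i}$. Distinct metavertices $z_i\in N_i$ define a $k$-partition, consisting of the singletons $z_i$ and what remains of each region.

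View each hyperedge $e$ as a set of metavertices. Let $r_e$ be the number of regions it meets, and $\lambda_e$ the number of optimal parts it meets. We say that $e$ *spans* $i$ if it meets both $V_{a_i}$ and $V_{b_i}$.

Having fixed these notions, we delete from $e$ every metavertex that is its only member in some region. The original hyperedge then meets at most
$$t_e=r_e+|\{i:z_i\in e\}|\le k$$
parts of the partition defined by the $z_i$.

Because the edges $a_ib_i$ form a forest, the number
$$x_e=\lambda_e-r_e-|\{i:e\text{ spans }i\}|$$
is nonnegative. It is zero exactly when, in each region that $e$ meets, the parts it meets form a subtree.

Call $e$ *good* if $x_e=0$ and $e$ spans exactly those $i$ with $z_i\in e$. Call it *bad* otherwise. In this section, let $\sigma_i(v)$ be the weight of the hyperedges that contain $v$ and do not span $i$.

**Lemma 7.1** *The bad hyperedges have total weight at most $(C+1)\sum_i\sigma_i(z_i)$. If this sum is zero, the partition defined by the $z_i$ is optimal.*

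**Proof:** Let $p_e$ be $x_e$ plus the number of spanned $i$ with $z_i\notin e$. Let $q_e$ be the number of unspanned $i$ with $z_i\in e$. Then $\lambda_e-t_e=p_e-q_e$, so the assumption on the costs gives
$$c_e(\lambda_e)-c_e(t_e)\ge w_ep_e-Cw_eq_e .$$
By optimality, the left sides have a nonpositive sum. Hence
$$\sum_e w_ep_e\le C\sum_e w_eq_e=C\sum_i\sigma_i(z_i).$$
Every bad hyperedge has $p_e+q_e\ge1$, which proves the first claim. If every $q_e$ is zero, then $t_e\le\lambda_e$ for all $e$, which proves the second. □

### 7.2 Three Random Moves

Let $d(v,z)$ be the weight of the hyperedges that contain $v$ but not $z$. To *sample at scale $\delta$* means to select each hyperedge independently with probability $w_e/(w_e+\delta)$. A family of weight $W>0$ is then missed entirely with probability between $\exp(-W/\delta)$ and $\delta/(W+\delta)$. At scale zero every hyperedge is selected.

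The algorithm picks a random forest edge and calls it edge 1. It draws each $z_i$ uniformly from $N_i$, and a further element $v_0$ uniformly from $N_1$. It then applies one of three rules at random.

- **Finish.** Adopt the partition defined by the $z_i$.
- **Contract.** Sample the hyperedges that miss $z_1$ at scale $d(v_0,z_1)$. For each selected $e$, consider its members in the region of $N_1$. If they include no $z_i$, merge them. Otherwise restrict their labels to the endpoints of the edges $i$ of this region with $z_i\in e$.
- **Intersect.** Sample the hyperedges that contain $z_1$ at scale $d(z_1,v_0)$. Choose $a_1$ or $b_1$ at random. Remove that label from the members of $N_1$ that lie in every selected hyperedge.

We will repeatedly use the fact that a variable in $[0,1]$ with mean at least $c$ is at least $c/2$ with probability at least $c/2$. The *good weight* of $v$ is the weight of the good hyperedges that contain $v$ but not $z_1$. In the next two lemmas, the $z_i$ are fixed and distinct, and $\epsilon>0$.

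**Lemma 7.2** *Suppose the bad weight is $O(\epsilon)$ and a constant fraction of $N_1$ has good weight $\Omega(\epsilon)$. Then Contract is successful with constant probability.*

**Proof:** Order the members of this fraction by $d(\cdot,z_1)$. With constant probability $v_0$ is in the lower half. The scale $\delta$ is then $\Omega(\epsilon)$. Each $v$ in the upper half has good weight at least $\max\{\Omega(\epsilon),\,\delta-O(\epsilon)\}=\Omega(\delta)$.

Thus, with constant probability, no bad hyperedge is selected. Independently, each such $v$ lies in a selected good hyperedge with constant probability.

Within the region, the parts met by a good hyperedge $e$ form a subtree whose edges are the $i$ with $z_i\in e$. So the action taken on $e$ preserves validity. Since $z_1\notin e$, this subtree does not contain both $a_1$ and $b_1$. Every member of $N_1\cap e$ therefore leaves $N_1$ or is merged with another metavertex. The population shrinks by at least half the number of its members that lie in selected hyperedges. □

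Let $s(z,v)$ be the weight of the hyperedges that contain both $z$ and $v$ and do not span edge 1.

**Lemma 7.3** *Suppose a constant fraction of the elements $v\in N_1$ have $d(z_1,v)=O(\epsilon)$ and $s(z_1,v)=\Omega(\epsilon)$. Then Intersect is successful with constant probability.*

**Proof:** Order these elements by $d(z_1,\cdot)$. With constant probability $v_0$ is in the upper half, and the scale $\delta$ is then $O(\epsilon)$.

Take $v$ in the lower half. Since $d(z_1,v)\le\delta$, all selected hyperedges contain $v$ with probability at least $\exp(-1)$. Independently, with constant probability, a hyperedge counted by $s(z_1,v)$ is selected. That hyperedge misses $V_{a_1}$ or $V_{b_1}$, and with probability at least $1/2$ we remove the label of a part that it misses. In this event the new state is valid and $v$ leaves $N_1$.

So the fraction of $N_1$ removed, counted as zero when the new state is invalid, has constant expectation. □

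**Lemma 7.4** *In every valid unfinished state, the random move is successful with constant probability.*

**Proof:** Let $\epsilon_i$ be a median of $\sigma_i$ on $N_i$, and let $\epsilon=\max_i\epsilon_i$. If $\epsilon=0$, Finish succeeds with constant probability by Lemma 7.1. So let $\epsilon>0$.

With constant probability, edge 1 attains the maximum, and the $z_i$ with $i>1$ are distinct and have $\sigma_i(z_i)\le\epsilon$. Fix such choices. For large $n_0$, we can disregard the values of $z_1$ that coincide with them.

Put $B=(C+1)k\epsilon$. Whenever $\sigma_1(z_1)\le\epsilon$, the bad weight is at most $B$. If for every such $z_1$ at least a quarter of $N_1$ has good weight at least $\epsilon/2$, then Lemma 7.2 completes the proof.

Otherwise, fix a $z_1$ for which this fails. Then there is a set $Q$ of at least $|N_1|/4$ elements $v$ that have $\sigma_1(v)\ge\epsilon$ and good weight less than $\epsilon/2$. Let $\mathcal B$ be the family of bad hyperedges that do not span edge 1. A good hyperedge that does not span edge 1 misses $z_1$. Hence each $v\in Q$ lies in members of $\mathcal B$ of total weight at least $\epsilon/2$, and has $\sigma_1(v)\le B+\epsilon/2\le2B$.

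Put $\nu_e=|e\cap Q|/|Q|$. For two independent uniform elements of $Q$, the members of $\mathcal B$ containing both have expected weight
$$\sum_{e\in\mathcal B}w_e\nu_e^2\ge\frac{\bigl(\sum_{e\in\mathcal B}w_e\nu_e\bigr)^2}{\sum_{e\in\mathcal B}w_e}\ge\frac{\epsilon^2}{4B}.$$
This weight never exceeds $B$. So a constant fraction of the ordered pairs $(z,v)\in Q\times Q$ have $s(z,v)\ge\epsilon^2/(8B)=\Omega(\epsilon)$. Since $s$ is symmetric, at least half of these pairs also have $d(z,v)\le d(v,z)$.

Now release the choice of $z_1$, and consider one of these pairs with $z_1=z$. By Lemma 7.1, the bad weight is at most $B'=(C+1)(k\epsilon+2B)=O(\epsilon)$. There are two alternatives.

- If $d(v,z)\ge2B'$, then $v$ has good weight at least $B'$.
- If $d(v,z)<2B'$, then $d(z,v)=O(\epsilon)$ and $s(z,v)=\Omega(\epsilon)$.

One alternative holds for a constant fraction of all pairs in $N_1\times N_1$. For a constant fraction of the choices of $z_1$, it then holds for a constant fraction of the elements $v$. Lemma 7.2 applies in the first case and Lemma 7.3 in the second. □

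**Proof of Theorem 1.2:** As in Section 6, $O(\log n)$ consecutive successful moves lead to an optimal partition. By Lemma 7.4, a run of this length reaches one with probability $n^{-O(1)}$. Each move consists of sums, independent random choices and a connected components computation, so a run takes polylogarithmic time with polynomially many processors. Rounding the probabilities to polynomially many bits has a negligible effect. We perform polynomially many runs in parallel and return the best $k$-partition found. □

## 8 Conclusions

For graphs, contraction showed that global cuts can be found in parallel without solving flow problems. We have shown that a similar separation holds for all submodular functions. With quasi-polynomially many queries, a minimum $k$-partition for fixed $k$ takes $O(\log n)$ rounds, while minimization takes polynomially many.

The main question we leave open is whether polynomially many queries suffice for polylogarithmically many rounds, for every fixed $k$. The terminals of Section 3 can be sampled at constant cost in probability. The expensive choices are the conditioning elements of Lemmas 4.1 and 5.2, which may come from a very small part. We do not know how to reuse them from one level to the next.

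It would also be interesting to derandomize Theorem 1.2, and to extend it to costs whose increments can vanish, such as the $k$-cut objective.
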